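# Testing common structure in high-dimensional factor models with weak factors: valid procedures and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how well a linear transformation of factor loadings can be told apart from a change of the loading space when some factors may be too weak to detect. The null hypothesis is that all but $q$ loading vectors of one series are bounded linear combinations of those of another. For Gaussian time series of dimension $d$ and length $T$, we construct a test whose level holds for every $d$, any number of factors of any strength, and arbitrarily strong idiosyncratic correlation. We then find the minimax separation rate. If the null allows $j_0\ge1$ weak factors and the alternative allows $j_1$, the smallest detectable squared distance from the loading space is of order
$$1+\sqrt d\;T^{-\frac12-\frac1{2N}},\qquad N=\min\{2j_0+1,\,2j_1+2\}.$$
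The exponent is thus governed by the number of factors that cannot be seen. The results cover two-sample problems and structural changes at a given date.

## 1 Introduction

Factor models explain the co-movement of many time series through a few latent ones. When two subjects, countries or periods are compared, the first question is whether they load on the same space. If they do, their common components differ only in the second-order structure of the factors. If they do not, the relation between the series and the factors has itself changed.

Düker and Pipiras (2024) test the hypothesis $\Lambda_2=\Lambda_1\Phi$ for two loading matrices. Their theory takes the number of factors as given and requires all of them to be pervasive. Their simulations show that this matters: with an ill-conditioned $\Phi$, a true null is rejected in every replication (their Appendix C.4). They also leave open how to test efficiently that only some loading vectors are shared.

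Weak factors affect this problem in a particular way. Suppose that an unnoticed factor changes its correlation with a pervasive one. The loading space stays the same, yet the loadings of the pervasive factor appear to move out of it. Selecting the number of factors more carefully does not help, because the responsible factor can lie far below the detection threshold.

This work solves the testing problem, including partial sharing, in the presence of such factors. We give a test that is valid without any knowledge of the number or strength of the factors (Proposition 3.1). Our main result, Proposition 4.1, gives matching upper and lower bounds on the separation needed for power.

Two familiar scales help to interpret the rate. With observed factors, a change in a loading vector is visible once its squared length exceeds $\sqrt d/T$. A latent factor is visible once its squared loading length exceeds $\sqrt{d/T}$ (Baik et al., 2005; Onatski et al., 2013). We show that deciding the *type* of the change requires, apart from a constant, one of the intermediate scales
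$$\frac{\sqrt d}{T^{3/4}},\quad \frac{\sqrt d}{T^{2/3}},\quad \frac{\sqrt d}{T^{5/8}},\quad \frac{\sqrt d}{T^{3/5}},\ \dots,$$
according to the number of weak factors. The first applies when all factors are in fact pervasive but their number is not known.

The closest literature concerns changes in loadings and comparisons of eigenspaces. Han and Inoue (2015) test for a break without identifying its type. Pelger and Xiong (2022), Koo et al. (2023) and Liao and Todorov (2024) allow for a linear transformation under the null. Silin and Fan (2020) and Xu et al. (2026) compare principal directions of covariance matrices. Brahma et al. (2026) obtain a minimax test of subspace equality for networks, and Kim and Jung (2026) test for partially shared components of multi-source data. To our knowledge, all these procedures need the components being compared to be estimable. Work on weak factors, such as Onatski (2012) and Bai and Ng (2023), describes when this is the case.

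Several of our tools have known origins. The pilot estimator is the cross-data-matrix method of Yata and Aoshima (2010). Bounding inverse quadratic forms by moments is classical (Golub and Meurant, 2010), and Kong and Valiant (2018) estimate such forms from fewer observations than dimensions. Our confidence intervals are a multilinear version of those of Kuchibhotla et al. (2024). Exponents that depend on a number of atoms arise for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020), and our use of Hermite interpolation resembles the latter. The lower bound iterates the second moment method for spiked matrices (see Perry et al., 2018) along a chain of hidden factors.

Section 2 states the hypotheses. Section 3 introduces the test and its level, Section 4 treats power and optimality, and Section 5 concludes. The proofs are in Appendices A–E.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues $\lambda_i(A)$ and singular values $\sigma_i(A)$ are in decreasing order. The column space and rank are $\operatorname{col}(A)$ and $\operatorname{rk}(A)$. We write $A\preceq B$ if $B-A$ is positive semidefinite. Constants $c,C>0$ may change from line to line. They never depend on $d$, $T$, the bound $\kappa$ below, or the particular model within a class.

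## 2 Hypothesis testing problem

### 2.1 Two-subject factor model and structural changes over time

Consider two $d$-dimensional series
$$X_t^k=\Lambda_kF_t^k+\varepsilon_t^k,\qquad t=1,\dots,T,\quad k=1,2. \tag{2.1}$$
Here $\Lambda_k$ is $d\times r_k$, the factors satisfy $\mathrm E F_t^kF_t^{k\prime}=I_{r_k}$, and the errors are independent of the factors. The covariance matrices are
$$\Sigma_k=\Lambda_k\Lambda_k'+\Sigma_{\varepsilon,k},$$
and we assume them positive definite. The series may describe two subjects, or one subject before and after a given date. Let $P_1$ be the orthogonal projection onto $\operatorname{col}(\Lambda_1)$.

### 2.2 Weak factors

Set
$$\rho=1+\sqrt{d/T}.$$
The strengths of the factors of series $k$ are the eigenvalues of $\Lambda_k'\Lambda_k$. We call a factor *strong* if its strength is at least $\rho^2$, and *weak* otherwise. Pervasive factors have strength of order $d$, so they are strong for large $d$ and $T$. Let $\Lambda_2^s$ be the strong part of $\Lambda_2$, obtained by deleting the singular values below $\rho$ from its singular value decomposition.

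**Example 2.1.** Let $\lambda$ be a pervasive loading vector, let $w\perp\lambda$, and for $\eta>0$ put
$$\Lambda_1=(\lambda,\ \eta w),\qquad \Lambda_2=(\lambda+w,\ \eta w)=\Lambda_1\begin{pmatrix}1&0\\ 1/\eta&1\end{pmatrix}.$$
The two loading spaces coincide. If the second factor is overlooked, one sees a one-factor model whose loading vector moves from $\lambda$ to $\lambda+w$. As $\eta\to0$, the law of the data converges in total variation to that one-factor law. Hence no test has power against this break if both the number of factors and the transformation are unrestricted.

### 2.3 Hypothesis testing problem

In view of Example 2.1, we index the null by the size of the transformation. For an integer $q\ge0$ and $\kappa\ge1$, consider
$$H_0(q,\kappa):\quad \Lambda_2=\Lambda_1\Phi+W,\quad \|\Phi\|\le\kappa,\quad \operatorname{rk}(W)\le q,\quad \Sigma_{\varepsilon,2}\preceq\kappa^2\Sigma_{\varepsilon,1}. \tag{2.2}$$
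The decomposition into a transformation and a shift also appears in Koo et al. (2023). The last condition holds automatically if the error covariance does not change.

The case $q=0$ is the hypothesis of Düker and Pipiras (2024) with $\|\Phi\|\le\kappa$, including their version with different numbers of factors. For $q\ge1$, up to $q$ loading vectors of the second series may be new. The two series can be interchanged to test the reverse inclusion.

Departures from the null are measured by
$$\Delta_q=\sigma_{q+1}\big((I-P_1)\Lambda_2^s\big). \tag{2.3}$$
This quantity vanishes under $H_0(q,\kappa)$ for every $\kappa$. It is large when the strong factors of the second series load on at least $q+1$ new directions.

## 3 Testing procedure

### 3.1 Motivation

Under (2.2), $v'\Sigma_2v\le\kappa^2v'\Sigma_1v$ whenever $W'v=0$. So at most $q$ eigenvalues of $\Sigma_1^{-1}\Sigma_2$ exceed $\kappa^2$. Diagonalizing the two matrices simultaneously gives
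$$z'\Sigma_1^{-1}z\le\kappa^2z'\Sigma_2^{-1}z\quad\text{on a subspace of codimension at most }q. \tag{3.1}$$
This restriction does not involve the number of factors.

Let $U$ be a $d\times p$ matrix of full column rank, and think of $U'X_t^k$ as estimated factors. The population regression of $X_t^k$ on $U'X_t^k$ is described by
$$A_k=U'\Sigma_kU,\qquad B_k=\Sigma_kUA_k^{-1},\qquad R_k=\Sigma_k-B_kA_kB_k',\qquad D=B_2-B_1.$$
We have $U'B_k=I_p$, $U'D=0$ and $\ker R_1=\operatorname{col}(U)$. Thus $Dx\in\operatorname{col}(R_1)$ for all $x\in\mathbb R^p$. Let $\nu_x$ put on each eigenvalue of $R_1$ the squared length of the projection of $Dx$ onto its eigenspace. This is a measure on $(0,\infty)$ with moments
$$\mu_l(x)=\int s^l\,\nu_x(ds)=x'D'R_1^lDx .$$

From $\Sigma_k^{-1}B_k=UA_k^{-1}$ we get $B_k'\Sigma_k^{-1}B_k=A_k^{-1}$, $D'\Sigma_1^{-1}B_1=0$ and $R_1\Sigma_1^{-1}R_1=R_1$. Insert $z=B_2x=B_1x+Dx$ in (3.1). It follows that under the null every $(q+1)$-dimensional subspace of $\mathbb R^p$ contains a unit vector $x$ with
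$$x'A_1^{-1}x+\int s^{-1}\nu_x(ds)\le\kappa^2x'A_2^{-1}x. \tag{3.2}$$

In words, a transformation can explain the change $Dx$ only if the first series has enough residual variance in that direction. The integral in (3.2) is out of reach when $d$ is much larger than $T$. The moments $\mu_l(x)$, however, can be estimated, and they bound the integral from below.

### 3.2 The test statistic

Fix a level $\alpha\in(0,1/2)$, a working number of factors $\bar r>q$, and a number of moments $J\ge2$. Let $m$ be the smallest positive integer with
$$2J\binom{2\bar r}{q+1}\,\mathrm P\big(\mathrm{Bin}(m,1/3)\le J\big)\le\alpha/2. \tag{3.3}$$
Cut each series into $2(m+3)$ consecutive blocks of length $n=\lfloor T/(2m+6)\rfloor$ and keep every second block. The first three retained blocks are *pilot blocks*. The others are numbered $b=1,\dots,m$.

*Step 1.* Let $\mathbf X_{k,1}$ and $\mathbf X_{k,2}$ be the first two pilot blocks of series $k$, as $d\times n$ matrices. Let $V_k$ contain the $\bar r$ leading left singular vectors of $\mathbf X_{k,1}'\mathbf X_{k,2}$. Take for $U$ a basis of $\operatorname{col}(\mathbf X_{1,1}V_1,\mathbf X_{2,1}V_2)$, so that $p\le2\bar r$. Let $\widehat A_k$ be the sample second moment matrix of $U'X_t^k$ in the third pilot block. Choose the basis so that $\widehat A_2=I_p$.

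*Step 2.* In block $b$, regress $X_t^k$ on $U'X_t^k$ by least squares. Denote the coefficient matrix by $\widehat B_{k,b}$ and put $\widehat D_b=\widehat B_{2,b}-\widehat B_{1,b}$. Let $\widehat R_b$ be the sample second moment matrix of the residuals of the first series. For $0\le l<J$, let $\mathcal I_l(x)$ be the smallest interval containing all numbers
$$x'\widehat D_{b_0}'\widehat R_{b_1}\cdots\widehat R_{b_l}\widehat D_{b_{l+1}}x,\qquad 1\le b_0<\dots<b_{l+1}\le m. \tag{3.4}$$

*Step 3.* Let $j_0\in\{1,2,\dots,\infty\}$ be the number of weak factors allowed under the null. Call a finite positive measure $\nu$ on $(0,\infty)$ *feasible for $x$* if

- $\int s^l\nu(ds)\in\mathcal I_l(x)$ for $0\le l<J$, and
- $\nu$ has at most $j_0$ support points above the constant $C_1$ of Lemma B.1.

For $j_0=\infty$ the second requirement is dropped, and $C_1$ is not needed. With $\inf\emptyset=\infty$, define
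$$\widehat K(x)=\tfrac12x'\widehat A_1^{-1}x+\inf_{\nu\text{ feasible for }x}\int s^{-1}\nu(ds),$$
$$\widehat\kappa_q^{\,2}=\tfrac12\max_{S\subset\{1,\dots,p\},\ |S|=q+1}\ \ \inf_{\|x\|=1,\ \operatorname{supp}(x)\subset S}\widehat K(x). \tag{3.5}$$
Put $\widehat\kappa_q=0$ if $p\le q$. The test rejects $H_0(q,\kappa)$ when $\widehat\kappa_q>\kappa$.

### 3.3 Assumptions

Fix constants $L\ge1$ and $M\ge2$.

**Assumption 1.** Each series is stationary and Gaussian with mean zero. Its spectral density $f_k$ satisfies $L^{-1}\Sigma_k\preceq2\pi f_k(\omega)\preceq L\Sigma_k$ for all $\omega$.

**Assumption 2.** The two series are independent, and observations more than $\sqrt T$ periods apart are independent.

**Assumption 3.** For $k=1,2$, we have $r_k\le\bar r$ and $\|\Sigma_{\varepsilon,k}\|\le M$.

The spectral bounds in Assumption 1 hold if the factors and the errors satisfy them separately. They put no restriction on $\Sigma_k$.

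Let $\mathcal M_\infty$ be the class of all models satisfying Assumptions 1 and 2. For finite $j$, let $\mathcal M_j$ consist of those that also satisfy Assumption 3 and have at most $j$ weak factors in the first series.

**Remark 3.1.** Assumption 2 serves only to make the retained blocks independent. For dependent subjects, or for the two sides of a break, one can place all $2m+6$ blocks in disjoint periods separated by gaps of length $g$. Their joint law is then within $(2m+6)\beta(g)$ of the product law in total variation, where $\beta$ is the absolute regularity coefficient (Yu, 1994). The error probabilities below increase by at most this amount.

### 3.4 Behavior under the null

**Proposition 3.1.** *Let $j_0\in\{1,2,\dots,\infty\}$. There is a $T_0$ such that, for all $T\ge T_0$, all $d$, all $\kappa\ge1$ and every model in $\mathcal M_{j_0}$ satisfying $H_0(q,\kappa)$,*
$$\mathrm P(\widehat\kappa_q>\kappa)\le\alpha .$$
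*For $j_0=\infty$, the number $T_0$ depends only on $\alpha,q,\bar r,J$ and $L$.*

For $j_0=\infty$, the true number of factors may exceed $\bar r$ or grow with $d$, and the error covariances may be unbounded.

Since $\widehat\kappa_q$ does not involve $\kappa$, it is a lower confidence bound for the size of any transformation that explains the data. For fixed $\kappa$, the first $q$ that is not rejected is a lower confidence bound for the number of new loading vectors.

### 3.5 Proof idea

The products (3.4) need not be approximately normal, and their variances depend on the whole of $\Sigma_1$ and $\Sigma_2$. We use only that they are linear in each block estimate.

Start from $x'D'R_1^lDx$ and replace the population matrices by estimates, one at a time. Each replacement changes the value by a scalar regression error, which is nonpositive with probability at least $1/3$. With enough blocks, all $l+2$ replacements can be made without increasing the value. The same holds in the other direction, so $\mathcal I_l(x)$ covers $\mu_l(x)$. Then $\nu_x$ is feasible, and (3.2) bounds the statistic.

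## 4 Power against the alternative hypothesis

The following is the main result.

**Proposition 4.1.** *Let $j_0\in\{1,2,\dots,\infty\}$ and $j_1\in\{0,1,2,\dots\}$, and put*
$$N=\min\{2j_0+1,\ 2j_1+2\},\qquad \psi_N=1+\sqrt{d/T}\;T^{-1/(2N)} .$$

*(i) Suppose $J\ge N$. There are $C$ and $T_0$ such that, for all $T\ge T_0$, all $d$, all $\kappa\ge1$ and every model in $\mathcal M_{j_1}$ with $\Delta_q^2\ge C\kappa^2\psi_N$,*
$$\mathrm P(\widehat\kappa_q>\kappa)\ge1-\alpha .$$

*(ii) Suppose $\bar r\ge q+1+\lfloor N/2\rfloor$, and let $\epsilon>0$. There are $c>0$ and $d_0$ such that the following holds for all $d\ge d_0$, all $T$ and all $\kappa\ge2$. Every test of $H_0(q,\kappa)$ with level $\alpha$ over $\mathcal M_{j_0}$ has power at most $\alpha+\epsilon$ at some model in $\mathcal M_{j_1}$ with $\Delta_q^2\ge c\kappa^2\psi_N$.*

The minimax separation for $\Delta_q^2$ is therefore of exact order $\kappa^2\psi_N$, whatever the value of $q$. The first cases are as follows.

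| Weak factors under the null | Weak factors under the alternative | $N$ | $\psi_N$ |
|---|---|---|---|
| $j_0\ge1$ | $j_1=0$ | 2 | $1+\sqrt d\,T^{-3/4}$ |
| $j_0=1$ | $j_1\ge1$ | 3 | $1+\sqrt d\,T^{-2/3}$ |
| $j_0\ge2$ | $j_1=1$ | 4 | $1+\sqrt d\,T^{-5/8}$ |
| $j_0=2$ | $j_1\ge2$ | 5 | $1+\sqrt d\,T^{-3/5}$ |

The constant term reflects that a factor of bounded strength cannot be separated from idiosyncratic correlation. The second term dominates when $d\ge T^{1+1/N}$.

The lower bound rests on a chain of weak factors with loadings proportional to $u_1+u_2,\ u_2+u_3,\dots$, while a pervasive loading vector moves in the direction $u_1$. If the chain ends with a loading $u_j$, then $u_1$ is in the span of the weak loadings and the break is a transformation. If it ends with $u_j+u_{j+1}$, the loading space changes. The type of the break is thus decided at the far end of the chain, and information decays geometrically along it.

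**Remark 4.1.** The single test with $j_0=\infty$ attains the optimal rate over $\mathcal M_\infty$ for all $j_1\le J/2-1$ at once, without knowing $j_1$. If $j_0=j_1$, the two families of models behind the second term of the lower bound have the same number of factors. Knowing that number therefore does not remove this term.

**Remark 4.2.** The null models used in (ii) have independent standard normal errors and a square $\Phi$ with $\|\Phi^{-1}\|\le2$. Their strong factors are pervasive. The lower bound thus also holds for the narrower null that requires an invertible transformation and unchanged errors.

## 5 Conclusions

Common and partially common loading structure can be tested without knowing how many factors there are, provided the size of the transformation is bounded. Proposition 4.1 gives the exact order of the cost. Factors below the detection threshold change the exponent of the optimal rate. Even so, for a fixed number of them and $d$ large relative to $T$, a break can be classified at a scale well below that threshold.

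The results have limitations. They are proved for Gaussian series and a given break date, and they concern changes in the loadings of strong factors. The constants have not been optimized. The number of blocks required by (3.3) is too large for short macroeconomic samples, and no numerical study is offered. Sharp constants, a calibration that uses the data more economically, and the optimal rate for errors known to be cross-sectionally uncorrelated remain open.

## Appendix A. Auxiliary results on block regressions

Throughout the appendices A–D, $T$ is large enough that $n\ge\sqrt T$. The retained blocks are then independent, and $cT\le n\le T$.

**Lemma A.1.** *Suppose Assumptions 1 and 2 hold, and let $U$ be fixed with $p\le2\bar r$. For $n\ge n_0$, with $n_0$ and $C$ depending only on $L$ and $\bar r$, the following hold.*

*(i) With probability at least $1-C/n$,*
$$\tfrac12A_k\preceq\widehat A_k\preceq2A_k,\qquad k=1,2. \tag{A.1}$$

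*(ii) For fixed $u,v,x$, each of $u'(\widehat D_b-D)x$ and $u'(\widehat R_b-R_1)v$ is nonnegative with probability at least $1/3$, and nonpositive with probability at least $1/3$.*

*(iii) There are functions $\widetilde D_b,\widetilde R_b$ of the blocks numbered $b$ that equal $\widehat D_b,\widehat R_b$ with probability at least $1-C/n$ and satisfy, for all $u,v,x$,*
$$\mathrm E\big(u'(\widetilde D_b-D)x\big)^2\le\frac Cn\sum_{k=1}^2(u'R_ku)(x'A_k^{-1}x),\qquad \mathrm E\big(u'(\widetilde R_b-R_1)v\big)^2\le\frac Cn(u'R_1u)(v'R_1v).$$

*Proof:* Consider one block of one series and drop the indices. By Assumption 1, the covariance matrix $\Gamma$ of the stacked vectors $\Sigma^{-1/2}X_t$ has its spectrum in $[L^{-1},L]$. For vectors $a_1,a_2$, put
$$Q=\frac1n\sum_t(a_1'X_t)(a_2'X_t)-a_1'\Sigma a_2,\qquad \varsigma^2=(a_1'\Sigma a_1)(a_2'\Sigma a_2).$$
Let $G$ be the symmetric part of $\Sigma^{1/2}a_1a_2'\Sigma^{1/2}$, so that $\varsigma^2/2\le\|G\|_F^2\le\varsigma^2$. Then $Q=\sum_ig_i(Z_i^2-1)$, where the $Z_i$ are independent standard normal and the $g_i$ are the eigenvalues of $n^{-1}\Gamma^{1/2}(I_n\otimes G)\Gamma^{1/2}$. Consequently,
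$$\frac{\varsigma^2}{L^2n}\le\mathrm EQ^2\le\frac{2L^2\varsigma^2}n,\qquad \max_i|g_i|\le\frac{L\varsigma}n,\qquad \mathrm EQ^4\le15(\mathrm EQ^2)^2. \tag{A.2}$$
By the Berry–Esseen theorem, the standardized law of $Q$ is within $Cn^{-1/2}$ of the normal law in Kolmogorov distance. The same holds for a sum of two independent forms of this kind.

Put $y_t=A^{-1/2}U'X_t$ and $e_t=X_t-BU'X_t$. These vectors have covariances $I_p$ and $R$, and $\mathrm Ee_ty_t'=0$. Let $S_{yy},S_{ey},S_{ee}$ be their sample second moment matrices. Then
$$\widehat B-B=S_{ey}S_{yy}^{-1}A^{-1/2},\qquad \widehat R=S_{ee}-S_{ey}S_{yy}^{-1}S_{ey}'. \tag{A.3}$$
By (A.2),
$$\mathrm E\|S_{yy}-I\|_F^2\le\frac Cn,\qquad \mathrm E\|S_{ey}'u\|^4\le C\Big(\frac{u'Ru}n\Big)^2,\qquad \mathrm E\big(u'(S_{ee}-R)v\big)^2\le\frac Cn(u'Ru)(v'Rv). \tag{A.4}$$

Let $\mathcal E$ be the event that $\|S_{yy}-I\|\le1/2$ for both series. It has probability at least $1-C/n$. Applied to the third pilot block, this gives (i). For (iii), let $(\widetilde D_b,\widetilde R_b)$ equal $(\widehat D_b,\widehat R_b)$ on $\mathcal E$ and $(D,R_1)$ otherwise, and use (A.3) and (A.4).

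For (ii), let $\sigma^2$ be the corresponding bound in (iii) without the factor $C$. If $\sigma=0$, the variable vanishes almost surely. Otherwise, split it into a leading term and a remainder. The leading term is obtained by replacing $S_{yy}^{-1}$ by $I$ in the first formula of (A.3), or by keeping only $S_{ee}-R$ in the second.

By (A.2), the leading term is centered, has standard deviation at least $c\sigma$, and is within $Cn^{-1/2}$ of normal. By (A.4), the remainder has mean absolute value at most $C\sigma n^{-1/2}$ on $\mathcal E$. It therefore exceeds $\sigma n^{-1/4}$ in absolute value with probability at most $Cn^{-1/4}$. Each sign thus has probability at least $1/2-Cn^{-1/4}$. ∎

## Appendix B. Results for the pilot estimator

We use the bound $\mathrm E\|AG\|\le\|A\|_F+\sqrt n\|A\|$ for a fixed matrix $A$ and a standard Gaussian matrix $G$ with $n$ columns (Halko et al., 2011, Proposition 10.1). If $Z$ is centered Gaussian with $\operatorname{Cov}(\operatorname{vec}Z)\preceq LI$, then $\sqrt LG$ has the law of $Z$ plus an independent centered matrix. Jensen's inequality gives
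$$\mathrm E\|AZ\|\le\sqrt L\,\big(\|A\|_F+\sqrt n\|A\|\big). \tag{B.1}$$

**Lemma B.1.** *Suppose Assumptions 1–3 hold, and let $U$ be as in Step 1. There is a constant $C_1$ such that, for $T\ge T_0$ and with probability at least $1-\alpha/4$,*
$$\|R_k\|\le C_1\rho,\qquad \operatorname{tr}(R_k^2)\le C_1T\rho^2,\qquad k=1,2,$$
*and the number of eigenvalues of $R_1$ above $C_1$ is at most the number of weak factors of the first series.*

*Proof:* Fix $k$ and drop it from the notation. Work in an eigenbasis of $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$, with the $s_i$ decreasing. By Weyl's inequalities, $s_i\ge\lambda_i(\Lambda'\Lambda)$ for $i\le r$ and $s_i\le M$ for $i>r$.

Write the two pilot blocks as $\Sigma^{1/2}Z_1$ and $\Sigma^{1/2}Z_2$. Let $Y_1,Y_2$ be the first $r$ rows of $Z_1,Z_2$, and let $S=\operatorname{diag}(s_1,\dots,s_r)$. Then
$$\mathbf X_1'\mathbf X_2=Y_1'SY_2+\Xi,$$
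where $\Xi$ collects the remaining coordinates. Applying (B.1) conditionally on $Z_1$, and then once more, gives
$$\mathrm E\|\Xi\|\le2LM(\sqrt{dn}+n)\le Cn\rho.$$
By Markov's inequality and (A.2), with probability at least $1-\alpha/16$,
$$\|\Xi\|\le Cn\rho,\qquad Y_1Y_1'\succeq\tfrac n2I,\qquad Y_2Y_2'\succeq\tfrac n2I .$$

Since $r\le\bar r$, we have $\|(I-VV')\mathbf X_1'\mathbf X_2\|\le\|\Xi\|$. On the event above, therefore,
$$\|(I-VV')Y_1'S\|\le\frac{2\|\Xi\|}{\sqrt{n/2}}\le C_0\sqrt n\,\rho$$
for a constant $C_0$.

Use the subscript $+$ for the coordinates $i\le r$ with $s_i\ge4C_0\rho$, and the subscript $-$ for all the others. This partition is not random. The last display gives $\|(I-VV')Z_{1+}'\|\le\sqrt n/4$. Hence $Z_{1+}VV'Z_{1+}'\succeq(n/4)I$, and $Z_{1+}V$ has a right inverse $\Omega$ with $\|\Omega\|\le2/\sqrt n$.

Moreover, $\|\Sigma_-\|\le C\rho$ and $\|\Sigma_-\|_F^2\le C(d+\rho^2)\le Cn\rho^2$. By (B.1), outside a further event of probability $\alpha/16$,
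$$\|\Sigma_-Z_{1-}\|\le C\sqrt n\,\rho.$$

Now let $X=\Sigma^{1/2}z$ be a new observation, with $z$ standard normal. The vector
$$\Sigma_+^{-1/2}\Omega'V'\mathbf X_1'X=X_++\Sigma_+^{-1/2}\Omega'V'Z_{1-}'\Sigma_-z_-$$
is a linear function of $U'X$. It predicts $X_+$ with error covariance at most $C\rho^2\Sigma_+^{-1}$. Predict $X_-$ by zero. Since $R$ is the smallest error covariance among linear predictors based on $U'X$,
$$R\preceq2\operatorname{diag}\big(C\rho^2\Sigma_+^{-1},\ \Sigma_-\big).$$

Every diagonal entry on the right is at most $C\rho$, and those with $i>r$ are at most $2M$. An entry with $i\le r$ and $s_i\ge\rho^2$ is also bounded by a constant. This is clear for a $+$ coordinate. For a $-$ coordinate, $\rho^2\le s_i<4C_0\rho$ implies $s_i<16C_0^2$. The number of remaining entries is at most the number of weak factors. All claims follow from the monotonicity of eigenvalues. ∎

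## Appendix C. Proof of Proposition 3.1

The event (A.1) does not depend on the basis of $\operatorname{col}(U)$. By Lemma A.1(i), it has probability at least $1-\alpha/4$ for $T\ge T_0$. If $j_0<\infty$, we also require the event of Lemma B.1. Condition on pilot blocks for which these events hold. We may assume $p>q$.

Fix $x$ and $l<J$. Starting from the product $x'D'R_1\cdots R_1Dx$, inspect the blocks $b=1,\dots,m$ in order. At block $b$, consider replacing the leftmost remaining population matrix by its estimate from that block. Accept the replacement if it does not increase the product.

The proposed change has the form $u'(\widehat D_b-D)x$ or $u'(\widehat R_b-R_1)v$, where $u$ and $v$ are determined by earlier blocks. By Lemma A.1(ii), it is accepted with conditional probability at least $1/3$. After $l+2$ acceptances, the product is one of the numbers (3.4) and is at most $\mu_l(x)$. Since $l+1\le J$,
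$$\mathrm P\big(\min\mathcal I_l(x)>\mu_l(x)\big)\le\mathrm P\big(\mathrm{Bin}(m,1/3)\le J\big).$$
The upper endpoint is treated in the same way.

For each $S$ in (3.5), choose a unit vector $x_S$ supported on $S$ that satisfies (3.2). It depends on the data only through the pilot blocks. By (3.3), with probability at least $1-\alpha/2$ we have $\mu_l(x_S)\in\mathcal I_l(x_S)$ for all $S$ and all $l<J$.

On this event each $\nu_{x_S}$ is feasible; for finite $j_0$ this uses Lemma B.1. By (A.1), (3.2) and $\widehat A_2=I_p$,
$$\widehat K(x_S)\le x_S'A_1^{-1}x_S+\int s^{-1}\nu_{x_S}(ds)\le\kappa^2x_S'A_2^{-1}x_S\le2\kappa^2 .$$
Hence $\widehat\kappa_q\le\kappa$. ∎

## Appendix D. Analysis under the alternative hypothesis

We prove Proposition 4.1(i). Condition on pilot blocks for which (A.1) and the conclusions of Lemma B.1 hold. This event has probability at least $1-\alpha/2$.

Let $\psi=C_2\psi_N$, where $C_2\ge2C_1$ is chosen below, and put
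$$\zeta=\rho+\psi,\qquad G=A_1^{-1}+D'(R_1+\psi I)^{-1}D,\qquad H=G+A_2^{-1}.$$

### D.1 Accuracy of the intervals

We claim that, with probability at least $1-\alpha/2$,
$$|z-\mu_l(x)|\le C_3\,\zeta^{l+1}T^{-1/2}\,x'Hx\qquad\text{for all }x\in\mathbb R^p,\ l<J,\ z\in\mathcal I_l(x), \tag{D.1}$$
where $C_3$ does not depend on $C_2$.

Put $\bar R=R_1+R_2$ and $\|v\|_*^2=v'\bar Rv$. Lemma B.1 gives $\|\bar R\|\le C\zeta$ and $\operatorname{tr}(\bar R^2)\le Cn\zeta^2$. Also,
$$\|R_1v\|_*^2\le\|\bar R\|\,\|R_1\|\,v'R_1v\le C\zeta^2\|v\|_*^2.$$

Fix $x,y$ with $x'Hx=y'Hy=1$, and fix indices $b_0<\dots<b_{l+1}$. Then $\|Dx\|^2\le\|R_1\|+\psi\le C\zeta$, so $\|Dx\|_*^2\le C\zeta^2$. The same holds for $y$. Define
$$v_0=\widetilde D_{b_0}x,\qquad v_i=\widetilde R_{b_i}v_{i-1},\qquad w_i=R_1^iDy .$$
Summing the bounds of Lemma A.1(iii) over an eigenbasis of $\bar R$, and using the independence of the blocks, gives
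$$\mathrm E\|v_0-Dx\|_*^2\le\frac{C\operatorname{tr}(\bar R^2)}n,\qquad \mathrm E\|v_i-R_1v_{i-1}\|_*^2\le\frac{C\operatorname{tr}(\bar R^2)}n\,\mathrm E\|v_{i-1}\|_*^2 .$$
By induction, both $\mathrm E\|v_i\|_*^2$ and $\|w_i\|_*^2$ are at most $C\zeta^{2i+2}$.

Let $\mathcal D=\widetilde D_{b_0}'\widetilde R_{b_1}\cdots\widetilde R_{b_l}\widetilde D_{b_{l+1}}-D'R_1^lD$. Telescoping yields
$$x'\mathcal Dy=w_l'(\widetilde D_{b_0}-D)x+\sum_{i=1}^lv_{i-1}'(\widetilde R_{b_i}-R_1)w_{l-i}+v_l'(\widetilde D_{b_{l+1}}-D)y .$$
By Lemma A.1(iii), each term has second moment at most $C\zeta^{2l+2}/n$. Letting $x$ and $y$ run through the columns of $H^{-1/2}$, we obtain
$$\mathrm E\|H^{-1/2}\mathcal DH^{-1/2}\|_F^2\le C\zeta^{2l+2}/n .$$
There are at most $2^m$ index sets. The modified estimators all equal the actual ones with probability at least $1-Cm/n$. Markov's inequality now gives (D.1).

### D.2 From moments to the statistic

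For nodes $z_1,\dots,z_N\ge0$ with $z_1=0$, define
$$\pi_i(s)=\prod_{l=1}^i\frac{z_l-s}{z_l+\psi},\qquad Q(s)=\sum_{i=1}^N\frac{\pi_{i-1}(s)}{z_i+\psi}=\sum_{l=0}^{N-1}c_ls^l .$$
Since $\pi_{i-1}-\pi_i=\pi_{i-1}\,(s+\psi)/(z_i+\psi)$, we have
$$Q(s)=\frac{1-\pi_N(s)}{s+\psi}. \tag{D.2}$$
The polynomial $\pi_N$ vanishes at the nodes. On $[0,C_1]\subset[0,\psi/2]$, its first factor is at most $1/2$ in absolute value and the others are at most $1$. So $|\pi_N|\le1/2$ there.

Expanding the products gives
$$\sum_{l=0}^{N-1}|c_l|\zeta^{l+1}\le\sum_{i=1}^N\frac\zeta\psi\Big(1+\frac\zeta\psi\Big)^{i-1}\le\Big(2+\frac\rho\psi\Big)^N .$$
Because $\psi_N\ge\rho T^{-1/(2N)}$, we can choose $C_2$ and $T_0$ so large that
$$C_3T^{-1/2}\sum_l|c_l|\zeta^{l+1}\le C_3\big(2T^{-1/(2N)}+C_2^{-1}\big)^N\le\tfrac18 .$$
By (D.1), for every choice of nodes, every $x$ and every $\nu$ feasible for $x$,
$$\Big|\int Q\,d\nu-\int Q\,d\nu_x\Big|\le\tfrac18x'Hx. \tag{D.3}$$

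Fix a unit vector $x$ and a feasible $\nu$. We choose the nodes according to the parity of $N$.

*Case $N=2j_1+2$.* Take each eigenvalue of $R_1$ above $C_1$ twice. There are at most $j_1$ of them. Let the remaining nodes be zero. Then $\pi_N$ is a square, so $Q(s)\le(s+\psi)^{-1}$ for all $s\ge0$. On the support of $\nu_x$ we have $|\pi_N|\le1/2$, so $Q(s)\ge\frac12(s+\psi)^{-1}$ there.

*Case $N=2j_0+1$.* Take each support point of $\nu$ above $C_1$ twice, and let the remaining nodes be zero. Then $\pi_N$ is $-s/\psi$ times a square, so $Q(s)\ge(s+\psi)^{-1}$ for all $s\ge0$. On the support of $\nu$ we have $Q(s)\le\frac32(s+\psi)^{-1}$.

In both cases, (D.3) gives
$$\frac32\int\frac{\nu(ds)}s\ \ge\ \int Q\,d\nu\ \ge\ \frac12x'D'(R_1+\psi I)^{-1}Dx-\frac18x'Hx .$$
By (A.1), $\frac12\widehat A_1^{-1}\succeq\frac14A_1^{-1}$ and $x'A_2^{-1}x\le2$. It follows that
$$\widehat K(x)\ge\tfrac16(x'Gx-1)\qquad\text{for all unit vectors }x. \tag{D.4}$$

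### D.3 Size of the signal

We have $B_2x=B_1x+Dx$ and $\Sigma_1+\psi I=B_1A_1B_1'+(R_1+\psi I)$. The Cauchy–Schwarz inequality gives
$$(v'B_2x)^2\le v'(\Sigma_1+\psi I)v\cdot x'Gx .$$
For unit $v\perp\operatorname{col}(\Lambda_1)$, the first factor on the right is at most $M+\psi$. Hence
$$G\succeq\frac{B_2'(I-P_1)B_2}{M+\psi}. \tag{D.5}$$

By (2.3), there is a $(q+1)$-dimensional subspace of $\operatorname{col}(\Lambda_1)^\perp$ whose unit vectors $v$ satisfy $\|\Lambda_2^{s\prime}v\|\ge\Delta_q$. For such a $v$, choose $u\in\operatorname{col}(\Lambda_2^s)$ with $\Lambda_2'u=\Lambda_2^{s\prime}v/\|\Lambda_2^{s\prime}v\|$. Then $\|u\|\le1/\rho$, and
$$v'(\Sigma_2-R_2)u\ge\Delta_q-M-C_1,\qquad u'(\Sigma_2-R_2)u\le1+M .$$

Take the constant in Proposition 4.1(i) large enough that $\Delta_q\ge2(M+C_1)$. The matrix $\Sigma_2-R_2=B_2A_2B_2'$ is positive semidefinite and at most $2B_2B_2'$. By Cauchy–Schwarz again,
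$$2\|B_2'v\|^2\ge v'(\Sigma_2-R_2)v\ge\frac{\Delta_q^2}{4(1+M)}.$$
Thus $p\ge q+1$, and (D.5) gives $\lambda_{q+1}(G)\ge c\Delta_q^2/\psi_N$.

Let $E$ contain $q+1$ leading orthonormal eigenvectors of $G$, and let $E_S$ be its submatrix with rows in $S$. By the Cauchy–Binet formula, $\sum_{|S|=q+1}\det(E_S)^2=1$. The singular values of $E_S$ are at most one. So some $S$ satisfies
$$\sigma_{q+1}(E_S)^2\ge\det(E_S)^2\ge\binom{2\bar r}{q+1}^{-1}.$$
Every unit vector $x$ supported on this $S$ has $x'Gx\ge\lambda_{q+1}(G)\|E'x\|^2\ge c\Delta_q^2/\psi_N$. By (D.4),
$$\widehat\kappa_q^{\,2}\ge c\Delta_q^2/\psi_N-\tfrac1{12}.$$
This exceeds $\kappa^2$ when $\Delta_q^2\ge C\kappa^2\psi_N$ with $C$ large enough. ∎

## Appendix E. Proof of the lower bound

We prove Proposition 4.1(ii). Unless stated otherwise, all factors and errors are independent standard normal variables.

### E.1 A chain of models

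Split the coordinates into an upper group of size $\lfloor d/2\rfloor\ge2q+1$ and a lower group of size $d_1=\lceil d/2\rceil$.

On the upper group, fix a vector $\lambda$ and $d\times q$ matrices $\Pi_1,\Pi_2$. Their $2q+1$ columns are orthogonal, each of squared length $\ell=4d\ge\rho^2$. On the lower group, let $u_1,u_2,\dots$ have independent entries $\pm d_1^{-1/2}$ with equal probabilities.

Fix $0<h\le\ell$. For an integer $1\le e\le N$, put $j=\lfloor e/2\rfloor$ and replace $u_i$ by zero for $i>\lceil e/2\rceil$. Let $w_i=\sqrt h\,(u_i+u_{i+1})$. *Model $e$* has the loadings
$$\Lambda_1=\big(\lambda+\sqrt{h/N}\,u_1,\ w_1,\dots,w_j,\ \Pi_1\big),\qquad \Lambda_2=\big(\tfrac\kappa2\lambda,\ w_1,\dots,w_j,\ \tfrac\kappa2\Pi_2\big).$$
The upper rows of $\Lambda_1$ already have $q+1$ singular values equal to $\sqrt\ell$. Hence the model belongs to $\mathcal M_j$.

*If $e$ is even, the null holds.* Here $u_{j+1}=0$, so $\sqrt h\,u_1=\sum_{i=1}^j(-1)^{i-1}w_i$. Thus $\lambda$ is the first column of $\Lambda_1$ plus a combination of the $w_i$ whose coefficient vector has length $\sqrt{j/N}\le1$. The corresponding shear matrix and its inverse have norm at most $2$.

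Let $\Phi$ be this shear times $\operatorname{diag}(\kappa/2,1,\dots,1)$. Then $\|\Phi\|\le\kappa$ and $\|\Phi^{-1}\|\le2$, and $\Lambda_2-\Lambda_1\Phi$ vanishes outside its last $q$ columns.

*If $e$ is odd, the null fails by a margin.* By Markov's inequality in the Frobenius norm, the Gram matrix of $u_1,\dots,u_{j+1}$ is at least $I/2$ with probability at least $1-8N^2/d$. On this event, let $v$ be a unit vector in their span that is orthogonal to all $w_i$. The numbers $v'u_i$ have equal absolute values, and their squares sum to at least $1/2$. So $\delta=\sqrt{h/N}\,v'u_1$ satisfies
$$\frac h{2N^2}\le\delta^2\le\ell.$$
The vector $z=v-(\delta/\ell)\lambda$ is orthogonal to $\operatorname{col}(\Lambda_1)$, and $(z'\lambda)^2/\|z\|^2\ge\delta^2/2$. The columns of $\Pi_2$ are orthogonal to $z$ and to $\operatorname{col}(\Lambda_1)$. Together with $\lambda$, they are strong singular directions of $\Lambda_2$. Considering the span of $z$ and $\Pi_2$ gives
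$$\Delta_q^2\ge\frac{\kappa^2h}{16N^2}. \tag{E.1}$$

Of the two models $N-1$ and $N$, the even one lies in $\mathcal M_{j_0}$ and the odd one in $\mathcal M_{j_1}$. Indeed, if $N=2j_1+2$, their values of $j$ are $j_1+1\le j_0$ and $j_1$. If $N=2j_0+1$, both values equal $j_0\le j_1$.

### E.2 The last link cannot be detected

Let $\mathrm P_e$ be the law of the data in model $e$, averaged over the $u_i$.

**Lemma E.1.** *For every $\epsilon>0$ there is a $c_1\in(0,1]$, depending only on $\epsilon$ and $N$, such that $h=c_1\sqrt{d/T}\,T^{-1/(2N)}$ implies $\mathrm{TV}(\mathrm P_{N-1},\mathrm P_N)\le\epsilon/2$.*

*Proof:* We first reveal more than the data. Let $f\in\mathbb R^T$ be the path of the first factor of the first series. Define

- $x_0=N^{-1/2}(f',0')'\in\mathbb R^{2T}$;
- $x_{2i-1}\in\{-1,1\}^{d_1}$, the vector of signs drawn for $u_i$;
- $x_{2i}\in\mathbb R^{2T}$, the path over both series of the factor with loading $w_i$.

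Let $n_i$ be the dimension of $x_i$, and put $\tau^2=Nh/d_1$. With independent standard Gaussian matrices $Z_i$, set
$$Y_i=\tau\,\mathbf 1_{\{i\le e\}}\,x_{i-1}x_i'+Z_i,\qquad i=1,\dots,N .$$
In model $e$, the lower rows of the $d\times2T$ data matrix can be represented as
$$N^{-1/2}\Big(\sum_{i\text{ even}}Y_i+\sum_{i\text{ odd}}Y_i'\Big).$$
Given $x_0$, the upper rows are independent of the lower rows, and their law does not depend on $e$. It therefore suffices to compare the laws of $\mathcal Y_N$, where $\mathcal Y_i=(x_0,Y_1,\dots,Y_i)$.

Next, condition each $x_i$ with even $i\le N$ on $\|x_i\|^2\le2KT$, where $K=\max\{1,8N/\epsilon\}$. By Markov's inequality, this changes each of the two laws by at most $\epsilon/8$ in total variation. The $x_i$ remain independent.

For $i\ge1$, let $O_i=x_i'\widetilde x_i/\sqrt{n_i}$, where $\widetilde x_i$ is an independent copy of $x_i$. A sign vector and a uniform vector on the sphere of radius $\sqrt{n_i}$ both have moment generating function at most that of a standard normal vector. Hence, with $\chi=1/(16K^2)$,
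$$\mathrm E\exp(tO_i)\le\exp(K^2t^2/2)\quad\text{for all }t,\qquad \mathrm E\exp(4\chi O_i^2)\le\sqrt2. \tag{E.2}$$
The second bound follows by integrating the first against a Gaussian $t$.

Now consider the model with all links present. Let $O_i^*$ be the inner product, divided by $\sqrt{n_i}$, of two conditionally independent draws from the law of $x_i$ given $\mathcal Y_i$. Put
$$a_i=\log\mathrm E\exp(\chi O_i^{*2}).$$
Since $x_0$ is observed, $O_0^{*2}\le2K^2T$, and so $a_0\le T$.

Fix $i\ge1$. Let $\mathrm E_0$ denote expectation when $\mathcal Y_{i-1}$ keeps its law and $Y_i$ is independent noise. The likelihood ratio of the true law of $\mathcal Y_i$ with respect to this one is
$$\mathcal L_i=\iint\exp\Big(\tau x'Y_iy-\frac{\tau^2}2\|x\|^2\|y\|^2\Big)\,\mathrm P(x_{i-1}\in dx\mid\mathcal Y_{i-1})\,\mathrm P(x_i\in dy).$$
For a function $g\ge0$, write $\langle g\rangle=\mathrm E[g(O_i^*)\mid\mathcal Y_i]$. By Bayes' formula, $\mathcal L_i^2\langle g\rangle$ is an integral over two independent pairs $(x,y)$ and $(\widetilde x,\widetilde y)$. Integrating out the Gaussian matrix $Y_i$ turns the product of the two exponentials into $\exp(\tau^2\,x'\widetilde x\;y'\widetilde y)$. Therefore
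$$\mathrm E_0\big[\mathcal L_i^2\langle g\rangle\big]=\mathrm E\big[\exp(\gamma O_{i-1}^*O_i)\,g(O_i)\big],\qquad \gamma=\tau^2\sqrt{2Td_1}\le2Nh\sqrt{T/d}, \tag{E.3}$$
where $O_{i-1}^*$ and $O_i$ are independent.

Put $\vartheta=\gamma^2/(8\chi^2)$. For our choice of $h$, we have $\vartheta\le Cc_1^2T^{-1/N}$, which is at most one when $c_1$ is small. By the Cauchy–Schwarz and Jensen inequalities,
$$\big(\mathrm Eg(O_i^*)\big)^2=\big(\mathrm E_0[\mathcal L_i\langle g\rangle]\big)^2\le\mathrm E_0\big[\mathcal L_i^2\langle g^2\rangle\big].$$
Take $g(t)=\exp(\chi t^2)$ and use $\gamma st\le\vartheta\chi s^2+2\chi t^2$. Then (E.2), (E.3) and Jensen's inequality give
$$\exp(2a_i)\le\mathrm E\exp(\vartheta\chi O_{i-1}^{*2})\ \mathrm E\exp(4\chi O_i^2)\le\sqrt2\,\exp(\vartheta a_{i-1}).$$
Thus $a_i\le\frac12+\frac\vartheta2a_{i-1}$, and induction gives $a_i\le1+\vartheta^iT$.

Finally, $\mathcal L_N$ is the likelihood ratio of the two laws being compared. Apply (E.3) with $g=1$, then (E.2) and $K^2\gamma^2/2\le\vartheta\chi$. This yields
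$$\log\mathrm E_0\mathcal L_N^2\le\vartheta a_{N-1}\le\vartheta+\vartheta^NT\le Cc_1^2+(Cc_1^2)^N .$$
The total variation distance is at most $\frac12(\mathrm E_0\mathcal L_N^2-1)^{1/2}$, which is below $\epsilon/4$ for small $c_1$. Adding the two conditioning errors proves the lemma. ∎

### E.3 Completion of the proof

Consider any test of level $\alpha$ over $\mathcal M_{j_0}$, and take $h$ as in Lemma E.1. The even one of the models $N-1$ and $N$ satisfies the null for every realization of the $u_i$. So the average rejection probability in the odd one is at most $\alpha+\epsilon/2$.

For $d\ge d_0$, the bound (E.1) fails with probability at most $\epsilon/2$. Hence some realization of the odd model has rejection probability at most $\alpha+\epsilon$ and
$$\Delta_q^2\ge\frac{c_1\kappa^2}{16N^2}\sqrt{d/T}\;T^{-1/(2N)} .$$

For the constant term, take $h=1$ and a fixed $u_1$. Model 2 satisfies the null and lies in $\mathcal M_1\subset\mathcal M_{j_0}$. Its law equals that of model 1 with error covariance $I+u_1u_1'$ in both series. The latter model lies in $\mathcal M_0\subset\mathcal M_{j_1}$ because $M\ge2$. By (E.1), it has $\Delta_q^2\ge\kappa^2/(16N^2)$, and the test rejects it with probability at most $\alpha$.

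The larger of the two separations is at least $c\kappa^2\psi_N$. ∎
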